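\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\rs}{\rho_\star}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.~}}{\hfill$\square$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Nearly Tight Bounds on the Graph Size in LMI Conditions\\ for Feedback Stabilization of Switched Systems}
\author{Claude}
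\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise linear controllers for discrete-time switched linear systems under arbitrary switching can be designed through linear matrix inequalities (LMIs) indexed by a complete labeled graph. We study how many nodes this graph needs. For every system of dimension $n\ge2$ and every $\alpha>1$, we prove that some graph with $O(n^2\log n)\,(1-\alpha^{-2})^{-n(n+1)/2}$ nodes certifies a decay rate within a factor $\alpha$ of the best rate of any causal controller. The graph depends on the system, but the bound is independent of the matrices and of the numbers of modes and inputs. For fixed $n$ and $\alpha=1+\varepsilon$ it is $O(\varepsilon^{-n(n+1)/2})$ as $\varepsilon\to0$, whereas De Bruijn graphs and feedback trees can require $2^{\Omega(1/\varepsilon)}$ nodes. We show that $\Omega(\varepsilon^{-n(n-1)/2})$ nodes are necessary in the worst case, so the leading term $n^2/2$ of the exponent is exact. We also determine the logarithm of the worst-case size up to absolute constant factors, for all $\alpha$ up to the order of $\sqrt n$. The results hold for robust and for mode-dependent feedback. The upper bound extends to polytopic linear parameter-varying systems with parameter-dependent input matrix.
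\end{abstract}

\section{Introduction}
This paper concerns the \emph{discrete-time switched control system}
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),
\end{equation}
where $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m}$ for $i\in\M:=\{1,\dots,M\}$. The signal $\sigma:\N\to\M$ is arbitrary, and the input has to make the state decay as fast as possible against all such signals. Two information patterns are of interest:
\begin{itemize}
\item a \emph{robust} controller selects $u(k)$ without knowing $\sigma(k)$;
\item a \emph{mode-dependent} controller is told $\sigma(k)$ before it acts.
\end{itemize}
In both cases stabilizability is characterized by polyhedral control Lyapunov functions \citep{Bla95,BMS07}, but the search for such a function is not a convex problem.

A convex approach was proposed by \citet{DAJJ}, who built on the path-complete Lyapunov functions of \citet{AJPR}. Their main result attaches a system of linear matrix inequalities (LMIs) to any \emph{complete} labeled graph, and turns every solution into a stabilizing piecewise linear feedback. This condition is sufficient. They conjectured that, in the robust case, it becomes necessary along the De Bruijn graphs. \citet{ADG25} then proved necessity, for both information patterns, along a different family, the \emph{feedback trees}. The member of order $l$ of either family has at least $M^l$ nodes. More recently, \citet{NBBJ} extended the method to cost bounds and to general path-complete graphs, for which their synthesis conditions are no longer LMIs.

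The size of the graph governs the cost of solving the LMIs and of evaluating the controller. It has mostly been studied for the stability problem, that is, for $B_1=\dots=B_M=0$. There, \citet{AJPR} approximate the joint spectral radius within a factor $n^{1/(2l)}$ with $M^{l-1}$ nodes, which means about $M^{(\log n)/(2\varepsilon)}$ nodes for a factor $1+\varepsilon$. \citet{AJ16} showed that the number of quadratic pieces needed to prove stability cannot be bounded in terms of $n$ and $M$ alone, and \citet{NJ26} proposed an algorithm that adapts the graph to the system.

Here we ask how small the graph in the result of \citet{DAJJ} can be when it is chosen according to the system. Let $\nu(n,\alpha)$ be the least number of nodes that suffices, for every system of dimension $n$, to certify the optimal decay rate within a factor $\alpha$. For $n\ge2$ we prove the following.
\begin{itemize}
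\item For all $\alpha>1$ we have $\nu(n,\alpha)\le O(n^2\log n)\,(1-\alpha^{-2})^{-n(n+1)/2}$ (Theorem~\ref{thm:upper}). The number of modes plays no role, and in fixed dimension the size is polynomial in the accuracy.
\item There are $c_n,C_n>0$ such that, for $0<\varepsilon\le1$,
\[
c_n\,\varepsilon^{-n(n-1)/2}\ \le\ \nu(n,1+\varepsilon)\ \le\ C_n\,\varepsilon^{-n(n+1)/2}.
\]
The lower bound uses a number of modes that depends only on $n$ (Theorem~\ref{thm:fine}).
\item For $1<\alpha^2\le1+n/800$, the quantity $\log\nu(n,\alpha)$ equals $n^2\log\frac{\alpha^2}{\alpha^2-1}$ up to absolute constant factors (Corollary~\ref{cor:theta}).
\end{itemize}
We also show that graphs without a complete subgraph give no valid robust condition. The upper bound is an existence theorem, and we do not give an efficient algorithm for finding the graph.

Section~\ref{sec:prel} sets up the decay rates and the LMIs. Section~\ref{sec:robust} contains the bounds in the robust case and a comparison with the two fixed hierarchies. Section~\ref{sec:md} treats mode-dependent feedback and linear parameter-varying (LPV) systems, and Section~\ref{sec:concl} lists what remains open.

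\textbf{Notation:} We write $|x|$ for the Euclidean norm of a vector, $|\omega|$ for the length of a word, and $|S|$ for the cardinality of a set. A \emph{contraction} is a matrix of spectral norm at most $1$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, $\co$ is the convex hull, and logarithms are natural. Statements of \citet{DAJJ} are numbered as in the arXiv version of June 2023.

\section{Preliminaries}\label{sec:prel}
We first define the rate to be approximated, and then the certificates that approximate it.

\subsection{Stabilizability and the Optimal Decay Rate}
System~\eqref{eq:sys} is \emph{robust feedback stabilizable} (RFS) if there are a map $\Phi:\R^n\to\R^m$ and a function $\beta$ of class $\mathcal{KL}$ such that $u=\Phi(x)$ gives $|x(k)|\le\beta(|x(0)|,k)$ for all $\sigma$, $x(0)$ and $k$. It is \emph{mode-dependent feedback stabilizable} (MDFS) if the same holds with $u(k)=\Phi_{\sigma(k)}(x(k))$.

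\begin{defn}[Optimal Rate]\label{def:rate}
A \emph{strategy from} $x\in\R^n$ is a family $(x_\omega,u_\omega)$, indexed by the finite words $\omega$ over $\M$, such that $x_\emptyset=x$ and $x_{\omega i}=A_ix_\omega+B_iu_\omega$ for all $\omega$ and $i$. The \emph{optimal rate} $\rs$ is the infimum of the numbers $\gamma>0$ for which there is a $C$ such that every $x$ has a strategy with $|x_\omega|\le C\gamma^{|\omega|}|x|$ for all $\omega$.
\end{defn}

Strategies cover all causal controllers, including nonlinear ones with unlimited memory of past states and modes. If all the $B_i$ vanish, $\rs$ is the joint spectral radius of the $A_i$. The next lemma is a standard converse Lyapunov argument; compare \citet{Bla95,HSL17,ADG26}.

\begin{lemma}\label{lem:norm}
If \eqref{eq:sys} is RFS, then $\rs<1$. For any system \eqref{eq:sys} and any $\gamma>\rs$, there is a norm $\|\cdot\|$ on $\R^n$ such that
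\begin{equation}\label{eq:norm}
\forall x\in\R^n\quad\exists u\in\R^m\quad\forall i\in\M:\qquad\|A_ix+B_iu\|\le\gamma\|x\|.
\end{equation}
\end{lemma}
\begin{proof}
Suppose the system is RFS, and take $T\ge1$ with $\beta(1,T)\le1/2$. From $x\neq0$, follow for $T$ steps the closed-loop solutions starting at $x/|x|$, with states and inputs multiplied by $|x|$. Then restart from the state reached, using $u=0$ if it is zero. This gives $|x_\omega|\le\beta(1,0)2^{-\lfloor|\omega|/T\rfloor}|x|$, so $\rs<1$.

For the second claim, fix $\gamma_0\in(\rs,\gamma)$. Call $\sup_\omega\gamma_0^{-|\omega|}|x_\omega|$ the cost of a strategy, and let $\|x\|$ be the infimum of the costs of the strategies from $x$. Strategies form a vector space and $|x|\le\|x\|\le C|x|$, so this is a norm. For $x\ne0$, take a strategy of cost at most $(\gamma/\gamma_0)\|x\|$. For each $i$, the family $(x_{i\omega},u_{i\omega})_\omega$ is a strategy from $A_ix+B_iu_\emptyset$ of cost at most $\gamma\|x\|$. Thus $u=u_\emptyset$ satisfies \eqref{eq:norm}.
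\end{proof}

\subsection{Graphs and the Associated LMIs}
A \emph{graph} $\cG=(S,E)$ on $\M$ has a finite nonempty node set $S$ and labeled edges $E\subset S\times S\times\M$. It is \emph{complete} if every pair $(a,i)\in S\times\M$ has at least one edge $(a,b,i)\in E$, and \emph{deterministic} if every pair has at most one. For $\lambda>0$, consider the LMIs
\begin{equation}\label{eq:lmi}
X_s\succ0\quad\forall s\in S,\qquad
\begin{bmatrix}X_b&A_iX_a+B_iY_a\\ \star&\lambda^2X_a\end{bmatrix}\succeq0\quad\forall(a,b,i)\in E,
\end{equation}
in the unknowns $X_s$ and $Y_s\in\R^{m\times n}$. With $K_s=Y_sX_s^{-1}$, a Schur complement turns the condition on an edge into
\begin{equation}\label{eq:edge}
(A_i+B_iK_a)X_a(A_i+B_iK_a)^\top\preceq\lambda^2X_b.
\end{equation}
With $P_s=X_s^{-1}$, this is equivalent to $(A_i+B_iK_a)^\top P_b(A_i+B_iK_a)\preceq\lambda^2P_a$. We denote by $\rho(\cG)$ the infimum of the $\lambda$ for which \eqref{eq:lmi} is feasible. The strict inequalities of \citet{DAJJ} are feasible exactly when $\rho(\cG)<1$, and their main result takes the following form.

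\begin{prop}[{\citealp[Proposition 3 and Lemma 1]{DAJJ}}]\label{prop:source}
Let $\cG$ be complete, let \eqref{eq:lmi} hold, and choose $s(x)\in\argmin_{s\in S}x^\top P_sx$. Under the feedback $u=K_{s(x)}x$, the function $W(x)=\min_{s\in S}x^\top P_sx$ satisfies $W(x(k+1))\le\lambda^2W(x(k))$ for every $\sigma$. In particular $\rs\le\rho(\cG)$, and $\rho(\cG)<1$ implies that \eqref{eq:sys} is RFS.
\end{prop}

\begin{defn}[Worst-Case Graph Size]
For $\alpha>1$, let $\nu(n,\alpha)$ be the least $N$ such that every system \eqref{eq:sys} of dimension $n$, with any $M$ and $m$, has a complete graph $\cG$ with at most $N$ nodes and $\rho(\cG)\le\alpha\rs$.
\end{defn}

\section{Graph Size for Robust Feedback}\label{sec:robust}
Since $M$ is unrestricted, it is not evident that $\nu(n,\alpha)$ is finite. In this section we bound it from above and from below.

\subsection{An Upper Bound Independent of the Number of Modes}
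Throughout the rest of the paper $n\ge2$, and we set
\[
d:=\frac{n(n+1)}2,\qquad\vartheta_d:=d\log d+d\log\log d+5d,\qquad N(n,\alpha):=\frac{\vartheta_d}{(1-\alpha^{-2})^{d}}.
\]

\begin{thm}\label{thm:upper}
For every system \eqref{eq:sys} of dimension $n\ge2$ and every $\alpha>1$, there is a complete and deterministic graph $\cG$ with at most $N(n,\alpha)$ nodes such that $\rs\le\rho(\cG)\le\alpha\rs$.
\end{thm}

The nodes will be ellipsoids rather than words. To a norm $\|\cdot\|$ on $\R^n$ we associate the set
\[
\cK:=\co\{xx^\top:\ \|x\|\le1\}.
\]
It is compact and convex, contains $0$, and spans the $d$-dimensional space of symmetric matrices. Hence it is a convex body in that space, and its interior points are positive definite. Lifting to the semidefinite cone is a familiar device for the joint spectral radius \citep{BN05,JCG14}. The first lemma shows that, after lifting, a nonlinear feedback can be replaced by a linear one. It is a least-squares version of the interpolation on a basis used by \citet[proof of Theorem 2]{ADG25}.

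\begin{lemma}\label{lem:gain}
Let $\gamma,\mu>0$. Let $\cP$ be a set of pairs $(A,B)$ such that for each $x$ there is a $u$ with $\|Ax+Bu\|\le\gamma\|x\|$ for all $(A,B)\in\cP$. Then for each positive definite $X\in\mu^2\cK$ there is a gain $K$ such that
\[
\forall(A,B)\in\cP\quad\exists X'\in\cK:\qquad(A+BK)X(A+BK)^\top\preceq\mu^2\gamma^2X'.
\]
\end{lemma}
\begin{proof}
Write $X=\sum_jc_jx_jx_j^\top$ with $c_j\ge0$, $\sum_jc_j=\mu^2$ and $\|x_j\|\le1$. Let $u_j$ be the input given by the hypothesis for $x_j$, and put
\[
K:=\Big(\sum_jc_ju_jx_j^\top\Big)X^{-1},\qquad r_j:=u_j-Kx_j.
\]
Then $\sum_jc_jr_jx_j^\top=0$. For $(A,B)\in\cP$, the vectors $y_j:=Ax_j+Bu_j=(A+BK)x_j+Br_j$ therefore satisfy
\[
\sum_jc_jy_jy_j^\top=(A+BK)X(A+BK)^\top+B\Big(\sum_jc_jr_jr_j^\top\Big)B^\top.
\]
The last term is positive semidefinite. The left-hand side lies in $\mu^2\gamma^2\cK$, because $\|y_j\|\le\gamma$.
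\end{proof}

The second lemma uses the covering theorem of \citet{RZ97}, with the density bound of \citet{Rog57}: if $\mathcal C$ and $\mathcal L$ are convex bodies in $\R^d$, $d\ge3$, then $\mathcal C$ can be covered by at most $\vartheta_d\vol(\mathcal C-\mathcal L)/\vol(\mathcal L)$ translates of $\mathcal L$. Here $\mathcal C-\mathcal L=\{x-y:x\in\mathcal C,\ y\in\mathcal L\}$, and neither body needs to be symmetric.

\begin{lemma}\label{lem:cover}
Let $\mu>\alpha>1$. There is a family $\{X_s\}_{s\in S}\subset\mu^2\cK$ of positive definite matrices, with $|S|\le N(n,\alpha)$, such that every $X\in\cK$ satisfies $X\preceq X_s$ for some $s\in S$.
\end{lemma}
\begin{proof}
Take $\mathcal C=\cK$ and $\mathcal L=-(\alpha^2-1)\cK$. By convexity $\mathcal C-\mathcal L=\alpha^2\cK$, so the volume ratio is $(1-\alpha^{-2})^{-d}$. Thus $\cK$ is covered by at most $N(n,\alpha)$ sets $Z_s+\mathcal L$. We may assume that each of them meets $\cK$, and then $Z_s\in\alpha^2\cK$. Every $X\in Z_s+\mathcal L$ satisfies $X\preceq Z_s$. It remains to set $X_s:=Z_s+(\mu^2-\alpha^2)X_\circ$ for some positive definite $X_\circ\in\cK$.
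\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\gamma>\rs$ and $\mu>\alpha$. Take the norm of Lemma~\ref{lem:norm} and the matrices $\{X_s\}_{s\in S}$ of Lemma~\ref{lem:cover}. For each $a\in S$, apply Lemma~\ref{lem:gain} to $X_a$ and $\cP=\{(A_i,B_i):i\in\M\}$, obtaining a gain $K_a$. For each $i$ there are then $X'\in\cK$ and $b\in S$ with
\[
(A_i+B_iK_a)X_a(A_i+B_iK_a)^\top\preceq\mu^2\gamma^2X'\preceq\mu^2\gamma^2X_b.
\]
Choose one such $b$ and declare $(a,b,i)$ an edge. The resulting graph is complete and deterministic, and $\rho(\cG)\le\mu\gamma$. Now let $\gamma\downarrow\rs$ and $\mu\downarrow\alpha$. Up to isomorphism there are finitely many graphs on $\M$ with at most $N(n,\alpha)$ nodes, so one of the graphs obtained satisfies $\rho(\cG)\le\alpha\rs$. The other inequality is Proposition~\ref{prop:source}.
\end{proof}

We deduce a converse to Proposition~\ref{prop:source}, with a size that depends only on the dimension and the stability margin.

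\begin{cor}[Quantitative Converse, Robust Case]\label{cor:converse}
If system \eqref{eq:sys} has dimension $n\ge2$ and is RFS, then $\rho(\cG)<1$ for a complete and deterministic graph $\cG$ with at most $\vartheta_d(1-\rs^2)^{-d}$ nodes.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:norm}, $\rs<1$. For every $\gamma\in(\rs,1)$, Theorem~\ref{thm:upper} with $\alpha=1/\gamma$ shows that the smallest such graph has at most $\vartheta_d(1-\gamma^2)^{-d}$ nodes. Let $\gamma\downarrow\rs$.
\end{proof}

\subsection{Lower Bounds}
We first fix the dimension and let the accuracy increase.

\begin{thm}\label{thm:fine}
For every $n\ge2$ there is a $c_n>0$ with the following property. For each $\varepsilon\in(0,1]$ there is a system of dimension $n$, with at most $n!+2^{n(n-1)/2}$ modes, $B_i=0$ and $\rs=1$, for which every complete graph with $\rho(\cG)\le1+\varepsilon$ has at least $c_n\varepsilon^{-n(n-1)/2}$ nodes.
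\end{thm}

The proof is a pursuit argument. Along an edge, the ellipsoid of the current node is moved by the mode and then enlarged. We use small shears whose speeds grow rapidly from one row to the next. The enlargements turn out to be too weak to resist them, so the switching signal can steer all the subdiagonal entries of a triangular factor to prescribed values. The enlargements are controlled by a weighted product of leading minors, reminiscent of the potential used in lattice reduction \citep{LLL82}.

\medskip
\begin{proof}
Let $\delta\in(0,1)$ be a sufficiently small constant depending only on $n$. Implicit constants in $O(\cdot)$ depend only on $n$; in particular they do not depend on $\delta$. Put $\tau_k:=\delta^{2(n+1-k)}$ for $1\le k\le n$, so that
\[
\tau_k\le\delta^2,\qquad\tau_j\le\delta^2\tau_k\quad(j<k).
\]
We may assume $\varepsilon\le\tau_1$, since otherwise the claim is trivial for $c_n$ small. Set
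\[
T:=\lfloor\tau_1/\varepsilon\rfloor,\qquad\eta_k:=\tau_k/T,\qquad\Lambda:=\diag(e^{-2n\eta_1},\dots,e^{-2n\eta_n}).
\]
The modes are all the permutation matrices and all the \emph{shears} $\Lambda(I+Z)^{-1}$, where $Z$ is strictly lower triangular with $Z_{kj}\in\{-\eta_k,\eta_k\}$ for $j<k$. We have $(I+Z)^{-1}=I-Z(I+Z)^{-1}$, and $n\eta_n\le1/2$ for small $\delta$. Hence row $k$ of $(I+Z)^{-1}$ has $\ell_1$ norm at most $1+2n\eta_k\le e^{2n\eta_k}$. All modes are thus nonexpansive for the $\ell_\infty$ norm. The identity is one of them, so $\rs=1$.

Let $\cG=(S,E)$ be complete with $\rho(\cG)\le1+\varepsilon$. Since $\eta_1\ge\varepsilon$, there are matrices $X_s\succ0$ satisfying \eqref{eq:edge} with $\lambda:=e^{\eta_1}$. Factor each $X\succ0$ as $X=LDL^\top$, with $L$ unit lower triangular and $D=\diag(\pi_1,\dots,\pi_n)$. The leading principal minor of order $k$ is then $p_k(X)=\pi_1\cdots\pi_k$. For $X=X_s$ we write $L_s$, $D_s$, $\pi_k(s)$ and $U_s:=L_s^{-1}$. Define
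\[
\Psi(X):=\sum_{k=1}^n\tau_k^{-1}\log p_k(X).
\]
This function is monotone for $\preceq$. Let $s_0$ be a node that maximizes $\Psi(X_s)$.

\emph{Step 1: the initial node.} We claim that
\begin{equation}\label{eq:start}
\pi_k(s_0)\le2\pi_l(s_0)\quad\text{and}\quad(L_{s_0})_{kl}^2\le2\qquad\text{for all }l<k.
\end{equation}
Write $X=X_{s_0}$ and fix $l$. Let $\Sigma$ be the Schur complement in $X$ of the leading block of order $l-1$, indexed by $l,\dots,n$. Then $\Sigma_{kk}=\sum_{i=l}^kL_{ki}^2\pi_i$, and in particular $\Sigma_{ll}=\pi_l$. So it is enough to show that $g:=\max_k\Sigma_{kk}/\Sigma_{ll}$ is at most $2$.

Reorder the coordinates $l,\dots,n$ as in Cholesky factorization with diagonal pivoting, and let $X'=\Pi X\Pi^\top$ be the permuted matrix. The reordered $\Sigma$ factors as $L'D'L'^\top$, where the entries of $L'$ have modulus at most $1$ and the pivots are nonincreasing. By the Cauchy--Binet formula and Hadamard's inequality, every principal minor of $\Sigma$ of order $i$ is at most $n^i$ times the product of the first $i$ of these pivots. Therefore
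\[
p_k(X')=p_k(X)\ \ (k<l),\qquad p_l(X')=g\,p_l(X),\qquad p_k(X')\ge n^{-n}p_k(X)\ \ (k>l).
\]
Since $\Pi$ is a mode and $\cG$ is complete, $X'\preceq\lambda^2X_b$ for some node $b$. By the choice of $s_0$,
\[
\Psi(X')\le\Psi(X)+2\eta_1\sum_kk/\tau_k\le\Psi(X)+2n^2.
\]
It follows that $\log g\le2n^2\tau_l+n\log n\sum_{k>l}\tau_l/\tau_k=O(\delta^2)$. This proves \eqref{eq:start} for small $\delta$. In particular, the entries of $U_{s_0}$ are $O(1)$.

\emph{Step 2: a budget for the enlargements.} Consider any path $s_0,s_1,\dots,s_T$ whose labels are shears $A(t)=\Lambda(I+Z(t))^{-1}$, $0\le t<T$. By \eqref{eq:edge}, the matrix
\[
F(t):=\lambda^{-1}D_{s_{t+1}}^{-1/2}\,U_{s_{t+1}}A(t)L_{s_t}\,D_{s_t}^{1/2}
\]
is a contraction. It is lower triangular with positive diagonal. Put $f_k(t):=-\log F_{kk}(t)^2\ge0$ and $\bar f_k:=\sum_{t<T}f_k(t)$. Reading off the diagonal of $F(t)$ gives
\begin{equation}\label{eq:pivot}
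\log\pi_k(s_{t+1})-\log\pi_k(s_t)=f_k(t)-(4n\eta_k+2\eta_1),
\end{equation}
where $4n\eta_k+2\eta_1\le5n\eta_k$. Summing \eqref{eq:pivot} over $t$ and using $\Psi(X_{s_T})\le\Psi(X_{s_0})$, we get
\[
\sum_k\tau_k^{-1}\sum_{j\le k}\bar f_j\le\sum_k\tau_k^{-1}\sum_{j\le k}5n\tau_j\le5n^3,\qquad\text{and so}\qquad\bar f_k\le5n^3\tau_k.
\]
By \eqref{eq:pivot}, each $\log\pi_k$ therefore varies by $O(\delta^2)$ along the path. For small $\delta$ we thus have $f_k(t)\le1$ and, by \eqref{eq:start}, $\pi_k(s_t)\le4\pi_j(s_t)$ for all $t$ and $j<k$.

Define the unit lower triangular matrix $V(t):=\Lambda^{-1}U_{s_{t+1}}A(t)L_{s_t}$. Then
\begin{equation}\label{eq:rec}
U_{s_{t+1}}=\Lambda V(t)U_{s_t}(I+Z(t))\Lambda^{-1},\qquad V_{kj}(t)=\frac{F_{kj}(t)}{F_{kk}(t)}\sqrt{\frac{\pi_k(s_t)}{\pi_j(s_t)}}.
\end{equation}
For $j<k$, the principal submatrix $F'$ of $F(t)$ on the indices $j,k$ is a lower triangular contraction. The inequality $\det(I-F'F'^\top)\ge0$ reads $F_{kj}^2\le(1-F_{jj}^2)(1-F_{kk}^2)$. Hence
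\[
V_{kj}(t)^2\le4\big(1-e^{-f_j(t)}\big)\big(e^{f_k(t)}-1\big)\le8f_j(t)f_k(t).
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:budget}
\sum_{t<T}|V_{kj}(t)|\le\sqrt{8\bar f_j\bar f_k}=O(\sqrt{\tau_j\tau_k})=O(\delta\tau_k)\qquad(j<k).
\end{equation}

\emph{Step 3: a moving frame.} Let $\tilde U(t)$, $\tilde V(t)$ and $\tilde Z(t)$ be the images of $U_{s_t}$, $V(t)$ and $Z(t)$ under the map $Q\mapsto\Lambda^{-t}Q\Lambda^t$. This map multiplies the entry $(k,j)$, $j<k$, by $e^{2nt(\eta_k-\eta_j)}$, which lies in $[1,2]$ for $t\le T$ and small $\delta$. By \eqref{eq:rec},
\[
\tilde U(t+1)=\tilde V(t)\,\tilde U(t)\,(I+\tilde Z(t)).
\]
By \eqref{eq:budget} and the definition of the shears, the spectral norms of the matrices $\tilde V(t)-I$ and $\tilde Z(t)$, $t<T$, sum to $O(\delta^2)$. With Step 1, this gives $\tilde U(t)=O(1)$ for all $t\le T$. Now write
\[
\tilde U(t+1)=\tilde U(t)+\tilde Z(t)+R(t),\qquad R:=(\tilde U-I)\tilde Z+(\tilde V-I)\tilde U(I+\tilde Z).
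\]
Row $k$ of $(\tilde U-I)\tilde Z$ involves only the rows of $\tilde Z$ of index less than $k$, so it is $O(\delta^2\eta_k)$. Row $k$ of the second term is $O(\max_{j<k}|V_{kj}|)$. By \eqref{eq:budget} there is a constant $\kappa$, depending only on $n$, such that on every path considered in Step 2
\begin{equation}\label{eq:error}
\sum_{t<T}|R_{kj}(t)|\le\kappa\delta\tau_k\qquad(j<k).
\end{equation}
We impose one last restriction on $\delta$, namely $n^2(1+\kappa)\delta\le1/2$.

\emph{Step 4: pursuit and counting.} A \emph{target} is an array $(\Theta_{kj})_{j<k}$ of the form
\[
\Theta_{kj}=(U_{s_0})_{kj}+7\eta_kq_{kj},\qquad q_{kj}\in\{0,1,\dots,\lfloor\delta T/7\rfloor\}.
\]
For each target we build a path from $s_0$. At time $t$, choose the shear for which $Z_{kj}(t)$ has the sign of $\Theta_{kj}-\tilde U_{kj}(t)$, with the plus sign in case of equality. Then follow an edge with this label, which exists by completeness.

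Fix $j<k$, and let $y(t):=|\Theta_{kj}-\tilde U_{kj}(t)|$ and $\varphi(t):=\max\{y(t)-2\eta_k,0\}$. Since $\eta_k\le|\tilde Z_{kj}(t)|\le2\eta_k$, we always have $\varphi(t+1)\le\varphi(t)+|R_{kj}(t)|$. When $y(t)>3\eta_k$, we have the stronger bound $\varphi(t+1)\le\varphi(t)-\eta_k+|R_{kj}(t)|$. Also $\varphi(0)\le\delta\tau_k$. By \eqref{eq:error}, the number of times $t<T$ with $y(t)>3\eta_k$ is at most $(1+\kappa)\delta\tau_k/\eta_k=(1+\kappa)\delta T$. Consequently, for at least half of the times $t<T$,
\begin{equation}\label{eq:hit}
\big|\Theta_{kj}-(\Lambda^{-t}U_{s_t}\Lambda^t)_{kj}\big|\le3\eta_k\qquad\text{for all }j<k.
\end{equation}
By double counting, there is one time $t$ at which \eqref{eq:hit} holds for at least half of the targets. Distinct targets differ by at least $7\eta_k$ in some entry $(k,j)$. So the nodes $s_t$ reached for these targets are distinct, and
\[
|S|\ge\tfrac12(\delta T/7)^{n(n-1)/2}.
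\]
Since $T\ge\tau_1/(2\varepsilon)$, the theorem follows.
\end{proof}

The constant $c_n$ decreases quickly with $n$. Our second lower bound has explicit constants and also applies to coarse accuracies.

\begin{thm}\label{thm:coarse}
Let $q,r\ge1$ be integers with $(q+1)r\le n$. For every $\alpha>1$,
\[
\nu(n,\alpha)\ge\left(\frac{q}{200(\alpha^2-1)}\right)^{qr^2/2}.
\]
This remains true if only systems with $B_1=\dots=B_M=0$ are considered.
\end{thm}
\begin{proof}
Let $\bB_{p,r}$ be the set of contractions in $\R^{p\times r}$. Let $\bB:=(\bB_{r,r})^q\subset\R^{qr\times r}$ be the set of stacks of $q$ square contractions. Fix $\lambda>\alpha$ and $\zeta>0$. There is a finite set $\cR\subset\bB$ such that
\begin{equation}\label{eq:grid}
\frac{|\cR\cap\cD|}{|\cR|}\le\frac{\vol(\cD)}{\vol(\bB)}+\zeta\qquad\text{for every compact convex set }\cD.
\end{equation}
Indeed, take the points of $\bB$ on a grid of mesh $h$, and let $Q_h$ be the centered cube of side $h$. The translates of $Q_h$ by the points of $\cR\cap\cD$ have disjoint interiors and lie in $(\cD\cap\bB)+Q_h$. By monotonicity of mixed volumes, this set has volume at most $\vol(\cD)+\vol(\bB+Q_h)-\vol(\bB)$. Since $|\cR|\vol(Q_h)\to\vol(\bB)$ as $h\to0$, we get \eqref{eq:grid} for small $h$.

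Split the state as $x=(x_0,\dots,x_q,x')$ with $x_j\in\R^r$, where $x'$ may be empty. The modes are the maps
\[
x\mapsto(x_j,\,Rx_j,\,0),\qquad0\le j\le q,\quad R\in\cR.
\]
They are nonexpansive for the norm $\max\{|x_0|,\dots,|x_q|,|x'|\}$, and those with $j=0$ are nonzero projections. So $\rs=1$.

Let $\cG=(S,E)$ be complete with $\rho(\cG)\le\alpha$, and let the $X_s$ satisfy \eqref{eq:edge}. Among the $q+1$ diagonal blocks of order $r$ of all the $X_s$, let $J$ have the largest determinant. Say that $J$ is block $j$ of $X_a$. For $b\in S$, let $H$ be the leading block of order $(q+1)r$ of $\lambda^2X_b$, and put
\[
\cD_b:=\left\{R\in\R^{qr\times r}:\ \begin{bmatrix}I\\R\end{bmatrix}J\begin{bmatrix}I\\R\end{bmatrix}^\top\preceq H\right\},\qquad H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix},\quad H_{11}\in\R^{r\times r}.
\]
Completeness at $a$, applied to the modes with index $j$, shows that the sets $\cD_b$ cover $\cR$.

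We bound their volumes. Set $G:=H_{21}H_{11}^{-1}$, $\Sigma:=H_{22}-GH_{12}$ and $\Gamma:=J^{-1}-H_{11}^{-1}$. The inequality defining $\cD_b$ is equivalent to $[I\ \,R^\top]H^{-1}[I\ \,R^\top]^\top\preceq J^{-1}$. By block inversion, this is
\[
(R-G)^\top\Sigma^{-1}(R-G)\preceq\Gamma.
\]
So either $\cD_b$ is empty, or $\Gamma\succeq0$ and $\cD_b=G+\Sigma^{1/2}\bB_{qr,r}\Gamma^{1/2}$. Each of the $q+1$ diagonal blocks of $H$ has determinant at most $\lambda^{2r}\det J$. The determinant inequalities of Fischer and of Minkowski give, respectively,
\[
\det\Sigma\le\det H_{22}\le(\lambda^{2r}\det J)^q,\qquad\det\Gamma\le(1-\lambda^{-2})^r/\det J.
\]
Therefore
\[
\vol(\cD_b)=(\det\Sigma)^{r/2}(\det\Gamma)^{qr/2}\vol(\bB_{qr,r})\le(\lambda^2-1)^{qr^2/2}\vol(\bB_{qr,r}).
\]

The set $\bB_{qr,r}$ lies in the Frobenius ball of radius $\sqrt r$, so its volume is at most $(2\pi e/(qr))^{qr^2/2}$. An $r\times r$ matrix with independent standard Gaussian entries has expected spectral norm at most $2\sqrt r$ \citep{DS01}. After division by $4\sqrt r$, it is thus a contraction with probability at least $1/2$. Bounding its density by the maximum value gives
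\[
\vol(\bB_{r,r})\ge\tfrac12\big(2\pi/(16r)\big)^{r^2/2}\ge\big(2\pi/(64r)\big)^{r^2/2}.
\]
As $64e<200$, we obtain $\vol(\cD_b)/\vol(\bB)\le v:=(200(\lambda^2-1)/q)^{qr^2/2}$. By \eqref{eq:grid}, $|S|\ge1/(v+\zeta)$. Hence $\nu(n,\alpha)\ge1/(v+\zeta)$, and we let $\zeta\downarrow0$ and $\lambda\downarrow\alpha$.
\end{proof}

\begin{cor}[Size versus Accuracy]\label{cor:theta}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and all $\alpha>1$ with $\alpha^2\le1+n/800$,
\[
c\,n^2\log\frac{\alpha^2}{\alpha^2-1}\ \le\ \log\nu(n,\alpha)\ \le\ C\,n^2\log\frac{\alpha^2}{\alpha^2-1}.
\]
\end{cor}
\begin{proof}
Put $\xi:=\alpha^2-1$. Since $\xi\le n$, we have $n^2\log(1+1/\xi)\ge n/2$, which dominates $\log\vartheta_d$ up to a constant factor. The upper bound thus follows from Theorem~\ref{thm:upper}.

For the lower bound, take $q:=\lceil400\xi\rceil\le n-1$ and $r:=\lfloor n/(q+1)\rfloor\ge n/(4q)$. Theorem~\ref{thm:coarse} gives
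\[
\log\nu(n,\alpha)\ge\frac{n^2}{32q}\log\frac q{200\xi},\qquad\text{where }\frac q{200\xi}\ge2.
\]
If $\xi\le1/400$, then $q=1$ and $\log(1+1/\xi)\le\log201+\log\frac1{200\xi}\le9\log\frac1{200\xi}$. If $\xi>1/400$, then $q\le800\xi$ and $\log(1+1/\xi)\le1/\xi$. The claim follows in both cases.
\end{proof}

\begin{rem}[Range of Accuracies]
A restriction $\alpha=O(\sqrt n)$ is needed in Corollary~\ref{cor:theta}. By John's theorem, in suitable coordinates $|x|\le\|x\|$ for all $x$, and $I\in n\cK$. Then $I$ dominates all of $\cK$, and Lemma~\ref{lem:gain} gives $\nu(n,\sqrt n)=1$. For $B_i=0$ this is due to \citet{AS98}. In contrast, Corollary~\ref{cor:theta} shows that the factor $\sqrt{1+n/800}$ already requires $2^{\Omega(n)}$ nodes.\hfill$\triangle$
\end{rem}

\begin{rem}[Scope of the Lower Bounds]
The systems in Theorems~\ref{thm:fine} and~\ref{thm:coarse} depend on the required accuracy and have $B_i=0$. The bounds thus concern the size of the certificate \eqref{eq:lmi}, and not the number of distinct gains that a controller needs. They say nothing about other certificates, such as the nonconvex conditions of \citet{NBBJ}.\hfill$\triangle$
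\end{rem}

\subsection{The Role of Completeness}
For the stability problem, the graphs that give valid criteria are exactly the path-complete ones \citep{JAPR17}. One could therefore hope to escape the lower bounds by imposing \eqref{eq:lmi} on a graph that is not complete. For robust stabilization this is not possible.

\begin{prop}\label{prop:valid}
Let $\cG$ be a graph on $\M$. The implication ``$\rho(\cG)<1\Rightarrow$ RFS'' holds for all systems \eqref{eq:sys} with $M$ modes if and only if $\cG$ has a complete subgraph.
\end{prop}
\begin{proof}
A complete subgraph $\cG'$ satisfies $\rho(\cG')\le\rho(\cG)$, so sufficiency follows from Proposition~\ref{prop:source}. For necessity, consider the scalar system with $m=M$ inputs whose mode $i$ is
\[
x^+=2x+u_i-\frac1M\sum_{j=1}^Mu_j.
\]
For every $u$, the average of $x^+$ over $i$ is $2x$. Some mode therefore at least doubles $|x|$, and the system is not RFS.

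Suppose that $\cG$ has no complete subgraph. Every nonempty set of nodes then contains a node $a$ with a label $i_a$ such that no edge $(a,b,i_a)$ ends in that set. Remove such nodes one at a time, and number them in the order of removal. Then $(a,b,i_a)\in E$ implies $b<a$. Let $K_a$ be $2M$ times the $i_a$-th basis vector of $\R^M$, and let $X_a:=(4M)^{-2a}$. The number $A_i+B_iK_a$ equals $2M$ if $i=i_a$, and $0$ otherwise. So \eqref{eq:edge} holds on every edge with $\lambda=1/2$.
\end{proof}

Passing to a complete subgraph increases neither $\rho(\cG)$ nor the number of nodes. The lower bounds therefore apply to every graph for which \eqref{eq:lmi} is a valid robust stabilization test.

\subsection{Example: Comparison with the Fixed Hierarchies}
Take $B_1=B_2=B_3=0$ and
\[
A_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad A_3=I.
\]
The pair $A_1,A_2$ is the classical example of \citet{AS98}; see also \citet{AJPR}. The three modes are nonexpansive for the $\ell_\infty$ norm, and $\rs=1$.

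Let $\cG$ be the De Bruijn graph of order $l$, whose nodes record the last $l$ modes, or the feedback tree of order $l$, which returns to its root every $l+1$ steps. Both have at least $3^l$ nodes. Both have a node that carries, for $j=1$ and $j=2$, a closed path labeled by $j$ followed by $l$ copies of $3$. If \eqref{eq:lmi} holds, the matrix $X=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ of this node satisfies $A_jXA_j^\top\preceq\lambda^{2l+2}X$ for $j=1,2$. This means
\[
\frac{a(a+c-2b)}{ac-b^2}\le\lambda^{2l+2},\qquad\frac{c(a+c+2b)}{ac-b^2}\le\lambda^{2l+2}.
\]
Since $(a+c)^2-4b^2\ge4(ac-b^2)$, the product of the left-hand sides is at least $4$. Thus $\lambda^{2l+2}\ge2$, and $\rho(\cG)\le1+\varepsilon$ forces $l+1\ge(\log2)/(2\varepsilon)$.

Both hierarchies therefore need $2^{\Omega(1/\varepsilon)}$ nodes on this planar system, while Theorem~\ref{thm:upper} gives $O(\varepsilon^{-3})$ nodes for every planar system. For $\varepsilon=0.01$, they need at least $3^{34}>10^{16}$ nodes, and $N(2,1.01)<2.5\cdot10^6$.

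\section{Mode-Dependent Feedback and LPV Systems}\label{sec:md}
Theorem~\ref{thm:upper} involves neither the number of inputs nor the number of modes. We now use these two facts in turn.

\subsection{Mode-Dependent Case}
Associate with \eqref{eq:sys} the \emph{augmented system} with input $\hat u=(u^1,\dots,u^M)\in\R^{mM}$ and matrices $(A_i,\hat B_i)$, where $\hat B_i\hat u:=B_iu^i$. Its strategies are exactly the strategies for \eqref{eq:sys} that may use the current mode. We call its optimal rate $\rs^{\rm md}$ the \emph{optimal mode-dependent rate}. Its conditions \eqref{eq:edge} read
\[
(A_i+B_iK_{a,i})X_a(A_i+B_iK_{a,i})^\top\preceq\lambda^2X_b\qquad\forall(a,b,i)\in E,
\]
which are the mode-dependent conditions of \citet[Proposition 4]{DAJJ} at rate $\lambda$. Let $\rho^{\rm md}(\cG)$ be the infimum of the feasible $\lambda$.

\begin{cor}[Graph Size, Mode-Dependent Case]
Theorems~\ref{thm:upper}--\ref{thm:coarse} and Corollaries~\ref{cor:converse} and~\ref{cor:theta} remain true when $\rs$, $\rho(\cG)$ and RFS are replaced by $\rs^{\rm md}$, $\rho^{\rm md}(\cG)$ and MDFS, including in the definition of $\nu$.
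\end{cor}
\begin{proof}
System \eqref{eq:sys} is MDFS exactly when the augmented system is RFS. The upper bounds follow by applying Theorem~\ref{thm:upper} and Corollary~\ref{cor:converse} to the augmented system. The lower bounds use systems with $B_i=0$, for which the two settings coincide.
\end{proof}

\subsection{Polytopic LPV Systems}
Consider now
\begin{equation}\label{eq:lpv}
x(k+1)=A(w(k))x(k)+B(w(k))u(k),\qquad A(w):=\sum_iw_iA_i,\quad B(w):=\sum_iw_iB_i,
\end{equation}
where $w(k)$ varies arbitrarily in the standard simplex $\Delta\subset\R^M$. A \emph{gain-scheduled} controller observes $w(k)$. The mode-dependent conditions above carry over to this setting when $B_1=\dots=B_M$, but not in general \citep[Remark 4]{DAJJ}. We remove this restriction by subdividing $\Delta$, which does not increase the bound on the number of nodes.

Define the optimal gain-scheduled rate $\rs^{\rm gs}$ as in Definition~\ref{def:rate}, with words over the alphabet $\Delta$ and the recursion $x_{\omega w}=A(w)x_\omega+B(w)u_{\omega w}$. Given a finite cover of $\Delta$ by polytopes $\Delta_c\subset\Delta$, a finite set $S$, and successors $b(a,c)\in S$, consider the LMIs
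\begin{equation}\label{eq:lpvlmi}
X_a\succ0,\quad\begin{bmatrix}X_{b(a,c)}&A(w)X_a+B(w)Y_{a,c}\\ \star&\lambda^2X_a\end{bmatrix}\succeq0\qquad\text{for all $a$, all $c$ and all vertices $w$ of $\Delta_c$.}
\end{equation}

\begin{prop}\label{prop:lpv}
Let $n\ge2$.
\begin{enumerate}
\item[(A)] Suppose that \eqref{eq:lpvlmi} holds. Put $K_{a,c}:=Y_{a,c}X_a^{-1}$, choose $s(x)\in\argmin_sx^\top X_s^{-1}x$, and choose $c(w)$ with $w\in\Delta_{c(w)}$. Then there is a $C$ such that the feedback $u=K_{s(x),c(w)}x$ gives $|x(k)|\le C\lambda^k|x(0)|$ for all solutions of \eqref{eq:lpv}.
\item[(B)] Let $\alpha>1$ and $\lambda>\alpha\rs^{\rm gs}$. For every finite cover by polytopes of sufficiently small diameter, \eqref{eq:lpvlmi} is feasible for some $S$ with $|S|\le N(n,\alpha)$ and some choice of successors. If $\lambda>\alpha\rs$, the matrices $Y_{a,c}$ can moreover be taken independent of $c$, so that the feedback in (A) does not use $w$.
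\end{enumerate}
\end{prop}
\begin{proof}
(A) The matrix in \eqref{eq:lpvlmi} is affine in $w$, so the inequality holds on all of $\Delta_c$. Let $W(x):=\min_sx^\top X_s^{-1}x$, $a=s(x)$ and $b=b(a,c(w))$. The next state $x^+$ satisfies
\[
W(x^+)\le(x^+)^\top X_b^{-1}x^+\le\lambda^2x^\top X_a^{-1}x=\lambda^2W(x).
\]

(B) Choose $\gamma>\rs^{\rm gs}$ and $\mu>\alpha$ with $\mu\gamma<\lambda$. The proof of Lemma~\ref{lem:norm} does not use the finiteness of the alphabet. Applied to gain-scheduled strategies, it gives a norm such that for all $x$ and $w$ there is a $u$ with $\|A(w)x+B(w)u\|\le\gamma\|x\|$. Take the matrices $X_s$ of Lemma~\ref{lem:cover} for this norm. For each $a\in S$ and $w\in\Delta$, Lemma~\ref{lem:gain} with $\cP=\{(A(w),B(w))\}$ provides a gain $K$, and then Lemma~\ref{lem:cover} a node $b$, such that
\[
(A(w)+B(w)K)X_a(A(w)+B(w)K)^\top\preceq\mu^2\gamma^2X_b\prec\lambda^2X_b.
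\]
With $K$ and $b$ fixed, the strict inequality between the outer terms persists on a neighborhood of $w$. For each $a$ these neighborhoods cover the compact set $\Delta$. Since $S$ is finite, the covers have a common Lebesgue number. A polytope $\Delta_c$ of smaller diameter lies, for each $a$, in one of the neighborhoods. We set $b(a,c):=b$ and $Y_{a,c}:=KX_a$ accordingly, and \eqref{eq:lpvlmi} follows.

If $\lambda>\alpha\rs$, choose instead $\gamma>\rs$ and the norm of Lemma~\ref{lem:norm}. By convexity of the norm, the input in \eqref{eq:norm} works for all the pairs $(A(w),B(w))$ at once. Lemma~\ref{lem:gain}, with $\cP$ the set of these pairs, then gives one gain per node. The rest of the argument is unchanged.
\end{proof}

The first part of the proof of Lemma~\ref{lem:norm} also shows that $\rs^{\rm gs}<1$ whenever some feedback $u=\Phi(x,w)$ makes \eqref{eq:lpv} uniformly globally asymptotically stable. Hence such a feedback exists if and only if \eqref{eq:lpvlmi} is feasible with $\lambda<1$ for some cover, node set and successors.

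\section{Conclusions}\label{sec:concl}
When the graph is chosen according to the system, the LMIs of \citet{DAJJ} reach the optimal decay rate within a factor $1+\varepsilon$ with a number of nodes that is independent of the number of modes. In fixed dimension $n\ge2$, the worst-case number is polynomial in $1/\varepsilon$, with an exponent between $n(n-1)/2$ and $n(n+1)/2$. We have not closed this remaining gap of $n$ in the exponent. Our construction also starts from a nearly optimal control Lyapunov norm, and it would be useful to obtain graphs of comparable size efficiently from the matrices alone.

\end{document}
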